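\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\bo}{\mathbf{1}}
\newcommand{\bt}{\boldsymbol{\top}}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}

\title{Two-tier consistency and the Shapley-Shubik index for games with several levels of approval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $j\ge3$ the classical axioms do not determine a Shapley-Shubik index for $(j,k)$ simple games. We let the number of players vary and add a property of the binary index: if every seat of a committee is filled by a district, and all districts use the same unanimity-respecting rule, then each district has the total power of its seat. Among linear, efficient and anonymous values with the null player property, defined also on non-monotone games, only the roll-call value has this property for all (possibly random) rules that treat the levels alike. For monotone deterministic rules, Dubey's axioms leave only the serial index, up to weights on the output levels. We also determine all positive indices that satisfy Dubey's axioms and ignore added null players. They are mixtures of line integrals along monotone paths of vote distributions. For interval decisions, we characterize the roll-call value among bounded values and extend the classification to convex indices on continuously differentiable games.

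\vskip 3mm
\noindent {\it Math. Subj. Class. (2020)}: Primary 91B12, 91A12; Secondary 91B14, 60G09.

\noindent {\it JEL Class.}: C71, D71, D72.
\end{abstract}

\section{Introduction}

The Shapley value \cite{shapley} is determined by four axioms. Its restriction to yes-no committees is the Shapley-Shubik index \cite{ss}, which Dubey \cite{dubey} characterized by efficiency, anonymity, the null player property and transfer. Many committees offer more than two options. Abstention was modeled in \cite{fm}, and the $(j,k)$ simple games of \cite{fz} allow $j$ ordered votes and $k$ ordered outcomes. Counting pivots in a roll call with uniformly distributed votes leads to an index $\Phi$ for these games \cite{freixas05}, and to an index $\Psi$ for votes and outcomes in $[0,1]$ \cite{kurz14}. Competing extensions exist, see e.g.\ \cite{hr}.

As Kurz, Moyouwou and Touyem show in \cite{kmt20}, Dubey's axioms no longer decide between such proposals when $j\ge 3$. The known characterizations add an axiom that carries part of the intended formula. It concerns unanimity games in \cite{bf,freixas19} and the sharing of increments in \cite{kmt19}. The average convexity of \cite{kmt20} makes the index depend only on a TU game that is computed from uniformly distributed votes. This leaves two questions. Does $\Phi$ follow from a principle that mentions neither a formula nor a distribution of votes? And which other indices do the classical axioms admit? For interval decisions the second question is raised in \cite{kmt19}.

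Our principle comes from two-tier voting. Let every seat of a committee be controlled by a district, and let all districts use the same rule, which respects unanimity. As no district is favored, the members of a district should together hold the power of its seat. We call this \emph{consistency} with the rule. The binary Shapley-Shubik index is consistent with every rule. For $j\ge3$ no value is, and the class of admitted rules determines the index. Throughout, indices are defined for every number of players.
\begin{itemize}
\item Shapley's axioms and consistency with all \emph{neutral} rules characterize $\Phi$ (Theorem~\ref{thm_neutral}). Neutral rules treat all levels alike and may draw lots. They can destroy monotonicity, so the theorem concerns the linear extension of an index to all games.
\item Dubey's axioms and consistency with all \emph{monotone} deterministic rules characterize the serial index, up to weights on the output levels (Theorem~\ref{thm_monotone}). This index is known in cost sharing \cite{moulin}.
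\item The positive indices that satisfy Dubey's axioms and ignore added null players are exactly the mixtures of indices given by an output threshold and a monotone path of vote distributions (Theorem~\ref{thm_class}). Among the convex ones, consistency with quota rules leaves only the mixtures of $2^{j-2}$ paths (Theorem~\ref{thm_quota}).
\end{itemize}
So $\Phi$ is the consistent index when districts regard the levels as interchangeable options, and the serial index is the consistent one when districts respect their order.

Several ingredients are borrowed. Line integrals and their use for compound games go back to Owen \cite{owen72}. Our axiom is a relative of the quotient game property in \cite{owen77} and of the aggregation axiom for cost sharing prices in \cite{mt}. For a fixed player set, additive methods have been represented by random orders, flows and paths of profiles \cite{weber,wang,mv,friedman}. The closest predecessor of Theorem~\ref{thm_class} is Haimanko's theorem \cite{haimanko} that quasivalues of TU games which are symmetric within infinite types are random path values. Ours is an analogue in which each voter passes through several levels and the domain is a lattice of integer-valued games. The information available to anonymous linear values for a fixed number of players is determined in \cite{fried}.

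Section~\ref{sec_prelim} fixes the notation and linearizes the transfer axiom. Path values appear in Section~\ref{sec_paths}. The two characterizations are proved in Section~\ref{sec_char} and the classification in Section~\ref{sec_class}. Section~\ref{sec_interval} treats interval decisions.

\section{Preliminaries}
\label{sec_prelim}

Fix $j,k\ge2$ and put $\top=j-1$, $J=\{0,\dots,\top\}$, $K=\{0,\dots,k-1\}$ and $N=\{1,\dots,n\}$. Elements of $J^n$ are \emph{profiles}, ordered coordinatewise. Bold symbols denote constant profiles, and we call $\bz$ and $\bt$ the \emph{corners}. When a player $i$ is fixed, $(l,z)$ is the profile in which $i$ votes $l$ and the others vote $z\in J^{n-1}$. Player $i$ is \emph{null} in $f\colon J^n\to\R$ if $f$ does not depend on $x_i$.

\begin{definition}
A \emph{$(j,k)$ simple game} is a monotone map $v\colon J^n\to K$ with $v(\bz)=0$ and $v(\bt)=k-1$. For $1\le h\le k-1$ let $v_h$ be the indicator function of $\{v\ge h\}$. For a profile $a\ne\bz$ the \emph{point-veto game} $u^a$ is the indicator function of $\{x:x\ge a\}$.
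\end{definition}

A \emph{power index} $F$ assigns a vector $F(v)\in\R^n$ to each $(j,k)$ simple game with $n$ players, for every $n\ge1$.

\begin{definition}
\label{def_axioms}
We consider the following properties of a power index $F$.
\begin{itemize}
\item \emph{Efficiency} (E): $\sum_iF_i(v)=1$.
\item \emph{Anonymity} (A): relabeling the players relabels their powers accordingly.
\item \emph{Null player property} (NP): null players have power zero.
\item \emph{Transfer} (T): $F(u)+F(v)=F(u\vee v)+F(u\wedge v)$, with the pointwise maximum and minimum.
\item \emph{Positivity} (P): $F_i(v)\ge0$ for all $i$.
\item \emph{Convexity} (C): $F(\alpha u+(1-\alpha)v)=\alpha F(u)+(1-\alpha)F(v)$ whenever $0\le\alpha\le1$ and the combination is a game.
\item \emph{Null player out} (NPO): adding a null player does not change the powers of the others.
\end{itemize}
\end{definition}

The first four are Dubey's axioms. All but the last are listed in \cite{kmt20}, and (NPO) is from \cite{dh}. We also need Shapley's axioms on the space of all games, monotone or not.

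\begin{definition}
\label{def_value}
A \emph{value} consists of linear maps $F\colon\R^{J^n}\to\R^n$, $n\ge1$, that satisfy (A), (NP) and $\sum_iF_i(f)=f(\bt)-f(\bz)$. Its \emph{index} is $v\mapsto F(v)/(k-1)$.
\end{definition}

The \emph{roll-call value} $\Phi(f)$ is the Shapley value of the TU game
\begin{equation}
\label{eq_average}
S\mapsto j^{-n}\sum_{x\in J^n}\big[f(\bt_S,x_{-S})-f(\bz_S,x_{-S})\big].
\end{equation}
By \cite[Theorem 4.1]{kmt20}, its index is the Shapley-Shubik index of \cite{freixas05}.

\begin{lemma}
\label{lem_linear}
Let $F$ satisfy (E), (A), (NP) and (T), and let $n\ge2$. There are unique linear maps $G^1,\dots,G^{k-1}\colon\R^{J^n}\to\R^n$ satisfying (NP) such that
\[
F(v)=\sum_{h=1}^{k-1}G^h(v_h)
\]
for all games $v$. They satisfy (A), and $\sum_iG_i^h(f)=\lambda_h\,(f(\bt)-f(\bz))$ for numbers $\lambda_h$ with sum $1$. If $F$ satisfies (NPO), so does each $G^h$, and $\lambda_h$ is independent of $n$. If $F$ satisfies (C), all $G^h$ coincide.
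\end{lemma}
\begin{proof}
Let $x$ be a profile other than a corner. Call a pair of games $(v',v)$ an $(x,h)$-step if they differ only at $x$, with $v'(x)=h-1$ and $v(x)=h$. An example is $(w^{x,h-1},w^{x,h})$, where $w^{x,h}$ equals $h$ at $x$, equals $k-1$ at all other profiles above $x$, and vanishes elsewhere. If $(v',v)$ and $(w',w)$ are $(x,h)$-steps, then (T) applied to $v'$ and $v\wedge w$ gives
\[
F(v)-F(v')=F(v\wedge w)-F(v'\wedge w').
\]
The right side is symmetric in the two steps. Hence the increment $c^h(x)=F(v)-F(v')$ depends only on $x$ and $h$. Every game is reached from the smallest one by steps, so
\[
F_i(v)=\text{const}+\sum_h\sum_{x\ne\bz,\bt}c_i^h(x)v_h(x).
\]

Fix $i$. If $z\in J^{n-1}$ is not a corner, then $i$ is null in the games $x\mapsto w^{z,h}(x_{-i})$. Comparing $h$ with $h-1$ gives $\sum_lc_i^h(l,z)=0$. Since $n\ge2$, there is exactly one way to define $c_i^h(\bz)$ and $c_i^h(\bt)$ so that this also holds for $z=\bz$ and $z=\bt$. These equations say precisely that $G_i^h(f)=\sum_xc_i^h(x)f(x)$ satisfies (NP). The difference $F_i(v)-\sum_hG_i^h(v_h)$ is constant, and it vanishes when $i$ is null. All coefficients were forced, which proves uniqueness.

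By uniqueness, (A) and (NPO) pass to the $G^h$. By (E), $\sum_ic_i^h(x)=0$ outside the corners. As $G^h$ vanishes on constants, $\sum_iG_i^h$ has the stated form, and (E) gives $\sum_h\lambda_h=1$. Adding a null player shows that $\lambda_h$ is independent of $n$ under (NPO). Finally, $w^{x,h}$ is the average of $w^{x,h-1}$ and $w^{x,h+1}$, so (C) gives $c^h=c^{h+1}$.
\end{proof}

In particular, every index with (E), (A), (NP), (T) and (C) is the index of exactly one value.

\section{Path values}
\label{sec_paths}

Let $H=\{\mu\in\R^J:\sum_a\mu_a=1\}$ and let $\Delta\subset H$ be the simplex of distributions on $J$. Its vertices are the point masses $\delta_a$ and its center is the uniform distribution $U$. We write $\mu^x=\prod_r\mu_{x_r}$ and $p_l=\sum_{a\ge l}\mu_a$. To $f\colon J^n\to\R$ we attach the polynomial $\widehat f(\mu)=\sum_xf(x)\mu^x$ and the one-forms
\begin{equation}
\label{eq_form}
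\omega_i(f)=\sum_{a\in J}\sum_{z\in J^{n-1}}f(a,z)\,\mu^z\,d\mu_a
=\sum_{l=1}^{\top}\sum_{z\in J^{n-1}}\big[f(l,z)-f(l-1,z)\big]\mu^z\,dp_l
\end{equation}
on $H$. If all votes are drawn independently from $\mu$, then $\omega_i(f)$ is the change of the expected outcome caused by a small change in the distribution of $i$'s vote. We have $\sum_i\omega_i(f)=d\widehat f$. The form $\omega_i(f)$ vanishes if $i$ is null, and it is unaffected by adding null players or permuting the other players.

\begin{definition}
The \emph{path value} of a Lipschitz curve $\gamma$ in $\Delta$ from $\delta_0$ to $\delta_\top$ is $\Pi_i^\gamma(f)=\int_\gamma\omega_i(f)$. The curve is \emph{monotone} if every $p_l$ is nondecreasing along it.
\end{definition}

By the preceding remarks, $\Pi^\gamma$ is a value with (NPO). If $\gamma$ and $f$ are monotone, then $\Pi^\gamma(f)\ge0$ by \eqref{eq_form}.

Owen's formula \cite{owen72} expresses the Shapley value as the integral of the gradient of the multilinear extension along the diagonal. It shows that the integrals of the $\omega_i(f)$ over the segment from $\mu$ to $\nu$ form the Shapley value of
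\[
S\mapsto\sum_xf(x)\,\nu^{x_S}\mu^{x_{-S}}-\widehat f(\mu).
\]

\begin{example}
\label{ex_paths}
We denote a polygon by the list of its nodes.
\begin{itemize}
\item[(a)] By \eqref{eq_average}, $\Phi$ is the path value of $[\delta_0,U,\delta_\top]$.
\item[(b)] In the same way, the index $\Phi^{\mathbf a}$ of \cite{kmt20} belongs to $[\delta_0,\delta_a,\delta_\top]$.
\item[(c)] The \emph{serial value} $\Lambda$ is the path value of $[\delta_0,\delta_1,\dots,\delta_\top]$. It adds the Shapley values of the $j-1$ binary games in which all players choose between two adjacent levels. In $u^a$ it divides one unit equally among the players with the largest $a_i$.
\item[(d)] For $1\le w_1\le\dots\le w_\top$, the curve $p_l=t^{w_l}$ divides one unit among the non-null players of $u^a$ in proportion to $w_{a_i}$, as in \cite{hr}.
\end{itemize}
\end{example}

\begin{lemma}
\label{lem_tau}
For every value $F$ with (NPO) there is a linear functional $\tau$ on the polynomial one-forms on $H$ such that $F_i(f)=\tau(\omega_i(f))$. Every such form equals some $\omega_i(f)$, and $\tau(dR)=R(\delta_\top)-R(\delta_0)$ for all polynomials $R$.
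\end{lemma}
\begin{proof}
The $p_l$ with $l\ge1$ are coordinates on $H$. So the distinct forms
\[
\omega_1(u^a)=p_{a_2}\cdots p_{a_n}\,dp_{a_1}\qquad(n\ge1,\ \text{all }a_r\ge1)
\]
are a basis of the polynomial one-forms. Put $\tau(\omega_1(u^a))=F_1(u^a)$, which is well defined by (A). By (A), (NP) and (NPO), the identity $F_i(f)=\tau(\omega_i(f))$ holds for all point-veto games and all constants. These span $\R^{J^n}$. Every polynomial is some $\widehat f$, so efficiency gives the last claim.
\end{proof}

For $j=2$ the space $H$ is a line and every form is exact, so there is only one $\tau$. For $j\ge3$ the choice of the path matters.

\section{Two characterizations by two-tier consistency}
\label{sec_char}

\begin{definition}
A \emph{district rule} of size $m$ is a map $g\colon J^m\to\Delta$ with $g(a,\dots,a)=\delta_a$ for all $a\in J$. It is \emph{neutral} if $g(\sigma x_1,\dots,\sigma x_m)$ is the image of $g(x)$ under $\sigma$, for every permutation $\sigma$ of $J$. It is \emph{monotone} if it is deterministic and monotone as a map $J^m\to J$.
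\end{definition}

Plurality voting with ties broken by lot is neutral. So is the \emph{consensus rule} $g_m$, which returns $U$ at every non-unanimous profile. Medians and rounded weighted averages are monotone. The \emph{dictatorial rules} $g(x)=x_1$ have both properties.

Split $\{1,\dots,nm\}$ into consecutive districts $D_1,\dots,D_n$ of size $m$. For $f\colon J^n\to\R$ let $(f\circ g)(x)$ be the expectation of $f(Y_1,\dots,Y_n)$, where the $Y_i$ are independent and $Y_i$ has distribution $g(x_{D_i})$. If $v$ is a $(j,k)$ simple game and $g$ is monotone, then $v\circ g$ is again such a game.

\begin{definition}
A value $F$ is \emph{consistent} with a district rule $g$ if
\[
\sum_{r\in D_i}F_r(f\circ g)=F_i(f)
\]
for all $n$, $f$ and $i$. A power index is consistent with a monotone rule if this holds for all $(j,k)$ simple games.
\end{definition}

A rule $g$ induces the polynomial map $\widehat g(\mu)=\sum_x\mu^xg(x)$ from $H$ to $H$. We write $\widehat g^{\,*}$ for the pull-back of forms.

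\begin{lemma}
\label{lem_chain}
\begin{itemize}
\item[(a)] If a value or an index satisfies (A) and (NP) and is consistent with the dictatorial rules, then it satisfies (NPO).
\item[(b)] A value with (NPO) is consistent with $g$ if and only if $\tau(\widehat g^{\,*}\omega)=\tau(\omega)$ for all polynomial one-forms $\omega$.
\item[(c)] The path value of a polygon is consistent with $g$ if $\widehat g$ fixes the nodes and maps the line through any two consecutive nodes into itself.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $f^+$ arise from the $n$-player game $f$ by adding a null player. Compose $f$ with the dictatorial rule of size $n+1$, and $f^+$ with that of size $n$. The two results agree up to relabeling, so $F_i(f)=F_i(f^+)$ for $i\le n$.

(b) By Lemma~\ref{lem_tau} it suffices to show $\sum_{r\in D_i}\omega_r(f\circ g)=\widehat g^{\,*}\omega_i(f)$. By linearity we may assume $f(x)=\prod_s\varphi_s(x_s)$. With $R_s=\widehat\varphi_s\circ\widehat g$, both sides then equal $\prod_{s\ne i}R_s\,dR_i$.

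(c) The integral of a one-form over a curve inside a line depends only on the endpoints. Now apply (b) to each segment.
\end{proof}

For $j=2$, part (c) shows that the Shapley value is consistent with every district rule. This fails for $\Phi$ when $j=3$.

\begin{example}
Let $j=3$ and $v=u^{(1,2)}$. Integrating $p_2\,dp_1$ along $[\delta_0,U,\delta_2]$ gives $\Phi_1(v)=\frac13$. Now let each seat cast the lower of the votes of two district members. This rule squares each $p_l$, so the first district has total power $\int p_2^2\,d(p_1^2)=\frac{25}{81}$.
\end{example}

\begin{theorem}
\label{thm_neutral}
A value $F$ is consistent with all neutral district rules if and only if $F=\Phi$.
\end{theorem}
\begin{proof}
\emph{Necessity of the axiom.} If $g$ is neutral, then $\widehat g$ commutes with the permutations of $J$. The only point of $H$ fixed by all of them is $U$, and the points fixed by the stabilizer of $a$ form the line through $\delta_a$ and $U$. So $\widehat g$ fixes $U$ and maps these lines into themselves. It also fixes each $\delta_a$, and Lemma~\ref{lem_chain}(c) applies to $[\delta_0,U,\delta_\top]$.

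\emph{Sufficiency.} By Lemma~\ref{lem_chain}(a), $F$ has a functional $\tau$. We show that $\tau$ is uniquely determined, and may assume $j\ge3$.

Put $y=\mu-U$. Call a one-form \emph{homogeneous of degree $s$} if its coefficients are homogeneous of degree $s-1$ in $y$. Let $\iota$ be contraction with the radial vector field centered at $U$, so that
\[
\iota(dy_a)=y_a,\qquad \iota(dy_a\wedge dy_b)=y_a\,dy_b-y_b\,dy_a.
\]
Let $W$ be the image of the polynomial two-forms under $\iota$. It consists of the combinations of the forms $y_a\,dy_b-y_b\,dy_a$ with polynomial coefficients. For $\eta$ homogeneous of degree $s\ge1$, Cartan's formula reads
\begin{equation}
\label{eq_cartan}
s\,\eta=d(\iota\eta)+\iota(d\eta).
\end{equation}
Since $\tau$ is known on exact forms, it suffices to prove $\tau(W)=0$.

\smallskip
\emph{Step 1. Let $Q\colon H\to H$ be a polynomial map that commutes with the permutations of $J$ and fixes every $\delta_a$. Then $\tau(Q^*\omega)=\tau(\omega)$ for all $\omega$.}

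Let $m$ be the degree of $Q$. Homogenizing by means of $\sum_a\mu_a=1$, we can write $Q(\mu)=\sum_{x\in J^m}\mu^x\kappa(x)$ with a unique map $\kappa\colon J^m\to\R^J$ that is symmetric in $x_1,\dots,x_m$. By uniqueness, $\kappa$ takes values in $H$ and commutes with the permutations of $J$. Moreover $\kappa(a,\dots,a)=Q(\delta_a)=\delta_a$. At non-unanimous profiles all entries of the consensus rule $g_m$ are positive. Hence $(1-\varepsilon)g_m+\varepsilon\kappa$ is a neutral district rule for small $\varepsilon$. By Lemma~\ref{lem_chain}(b), the polynomial
\[
\varepsilon\mapsto\tau\big(((1-\varepsilon)\widehat g_m+\varepsilon Q)^*\omega\big)
\]
equals $\tau(\omega)$ near $0$, and therefore also at $\varepsilon=1$.

\smallskip
\emph{Step 2. Let $I$ be the ideal of polynomials on $H$ generated by the elementary symmetric polynomials $e_2(\mu),\dots,e_j(\mu)$. Then $\tau(R\omega)=0$ for all $R\in I$ and $\omega\in W$.}

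Let $e$ be one of the generators. It vanishes at the vertices, so Step 1 applies to $Q(\mu)=U+(1+\varepsilon e(\mu))y$. This map multiplies $y_a\,dy_b-y_b\,dy_a$ by $(1+\varepsilon e)^2$. Thus $Q^*\omega=(1+\varepsilon e)^s\omega$ if $\omega\in W$ is homogeneous of degree $s$. Comparing the coefficients of $\varepsilon$ gives $\tau(e\omega)=0$. The claim follows because $W$ is spanned by its homogeneous elements and is closed under multiplication by polynomials.

\smallskip
\emph{Step 3. Put $\chi_a=\prod_{b\ne a}(y_a-y_b)$. There is an $m\ge1$ such that $\tau$ vanishes on every one-form divisible by $(\chi_a\chi_b)^{m+1}$ for some $a\ne b$.}

We have $\chi_a(\delta_a)=1$ and, since $j\ge3$, $\chi_a(\delta_b)=0$ for $b\ne a$. So the homogeneous polynomial $\theta=\chi_a\chi_b$ vanishes at every vertex. At a complex common zero of $I$ we have $\prod_a(X-\mu_a)=X^j-X^{j-1}$, so the vertices are the only such zeros. By Hilbert's Nullstellensatz, and after taking real parts, there is an $m\ge 1$ with $\theta^m\in I$ for all pairs $a\ne b$.

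Let $\eta=\theta^{m+1}\zeta$, where we may assume that $\zeta$ is homogeneous. The polynomial $\iota\eta$ vanishes at the vertices, so $\tau(d(\iota\eta))=0$. The two-form $d\eta$ is divisible by $\theta^m$, so $\iota(d\eta)\in\theta^mW$ and Step 2 gives $\tau(\iota(d\eta))=0$. Now \eqref{eq_cartan} yields $\tau(\eta)=0$.

\smallskip
\emph{Step 4.} With $m$ from Step 3, let $z_a=\chi_a^{m+2}$ and
\[
Q(\mu)=U+\sum_az_a\,(\delta_a-U).
\]
This map satisfies the assumptions of Step 1. Each $y_c\circ Q$ is a linear combination of the $z_a$. For $\omega\in W$ the form $Q^*\omega$ is therefore a polynomial combination of the forms
\[
z_a\,dz_b-z_b\,dz_a=(m+2)(\chi_a\chi_b)^{m+1}(\chi_a\,d\chi_b-\chi_b\,d\chi_a),\qquad a\ne b.
\]
Steps 1 and 3 give $\tau(\omega)=\tau(Q^*\omega)=0$.
\end{proof}

By Lemma~\ref{lem_linear}, this singles out the index of \cite{freixas05} among all indices with (E), (A), (NP), (T) and (C). The uniform distribution arises as the common fixed point of the relabelings. For $j\ge4$ random rules are needed: a deterministic neutral rule then maps $\{0,\top\}^m$ into $\{0,\top\}$, so the path value of $[\delta_0,\delta_\top]$ is consistent with it as well.

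\begin{proposition}
For $j\ge3$, linearity, efficiency, (A), (NP) and consistency with neutral rules are independent.
\end{proposition}
\begin{proof}
Each of the following maps violates only the named property.
\begin{itemize}
\item Linearity: take $\Phi(f)$ if $f(\bt)\ne f(\bz)$, and zero otherwise. Note that district rules preserve $f(\bt)$ and $f(\bz)$.
\item Efficiency: take $2\Phi$.
\item (A): take the marginal contributions when the players switch from $0$ to $\top$ in the order $1,\dots,n$.
\item (NP): divide $f(\bt)-f(\bz)$ equally.
\item Consistency: take $\Lambda$. It differs from $\Phi$, since $\Lambda_1(u^{(1,2)})=0<\Phi_1(u^{(1,2)})$.\qedhere
\end{itemize}
\end{proof}

We turn to monotone rules, where everything takes place inside the class of simple games. The main step is to split one game into districts in two different ways.

\begin{lemma}
\label{lem_veto}
Let $F$ be defined on the $\{0,1\}$-valued simple games with at least two players. Suppose that it satisfies (A) and (NP) and is consistent with all monotone rules. Then $F_i(u^a)=0$ whenever $a_i<\max_ra_r$.
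\end{lemma}
\begin{proof}
By (NP) we may assume $a_i>0$. Let $b$ be the largest entry of $a$, let $s$ be its multiplicity, and let $c$ be the largest entry below $b$. Consider the following monotone district rules of size $n+1$:
\begin{align*}
g'(x_0,\dots,x_n)&=\min\{x_0,\dots,x_s\},\\
g''(x_0,\dots,x_n)&=\min\Big\{x_0,\ \max\big\{c,\ \min_{1\le r\le n}(x_r+b-a_r)\big\}\Big\}.
\end{align*}
For $l\le c$ we have $g''\ge l$ if and only if $x_0\ge l$. We have $g''\ge b$ if and only if $x_0\ge b$ and $(x_1,\dots,x_n)\ge a$.

Both $u^a\circ g'$ and $u^a\circ g''$ are point-veto games whose veto consists of $s+1$ copies of $a$, filled up with zeros. For $g'$ this is clear. For $g''$, the members numbered $0$ contribute one copy, and each of the $s$ districts with threshold $b$ contributes another. By (A), all players with threshold $a_i$ have the same power $\alpha$ in both games. District $i$ contains $s+1$ of them in the first game and one in the second, and its other members are null. Hence $(s+1)\alpha=F_i(u^a)=\alpha$, so $\alpha=0$.
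\end{proof}

\begin{theorem}
\label{thm_monotone}
A power index $F$ for $(j,k)$ simple games satisfies (E), (A), (NP) and (T) and is consistent with all monotone district rules if and only if
\[
F(v)=\sum_{h=1}^{k-1}\lambda_h\Lambda(v_h)
\]
for real numbers $\lambda_h$ with sum $1$. If $k=2$, or if (C) is also required, the only solution is the serial index $\Lambda(v)/(k-1)$.
\end{theorem}
\begin{proof}
\emph{Necessity of the axioms.} A monotone rule maps $\{l-1,l\}^m$ into $\{l-1,l\}$, so $\Lambda$ is consistent with it by Lemma~\ref{lem_chain}(c). As $(v\circ g)_h=v_h\circ g$, the same holds for $F$. Since $\Lambda$ is a value and $u_h+v_h=(u\vee v)_h+(u\wedge v)_h$, Dubey's axioms hold.

\emph{Sufficiency.} By Lemma~\ref{lem_chain}(a), $F$ satisfies (NPO). Take $G^h$ and $\lambda_h$ from Lemma~\ref{lem_linear}. For a monotone rule $g$, the maps
\[
f\mapsto\Big(\sum_{r\in D_i}G_r^h(f\circ g)\Big)_{i\in N}
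\]
are linear, satisfy (NP), and also represent $F$. By uniqueness they equal the $G^h$. So Lemma~\ref{lem_veto} applies to each $G^h$. Together with (A), it shows that $G^h(u^a)$ divides $\lambda_h$ equally among the players with the largest $a_i$. By linearity $G^h=\lambda_h\Lambda$. Under (C) all $\lambda_h$ are equal. For $n=1$ the formula follows from (E).
\end{proof}

For $j\ge3$ we have $\Phi\ne\Lambda$. The two theorems thus show that no value is then consistent with all district rules.

\section{A classification of the positive indices for $(j,k)$ simple games}
\label{sec_class}

We now drop consistency and describe the indices from which it selects. We parametrize monotone curves by their mean vote. Let $\Gamma$ be the set of maps $\gamma\colon[0,1]\to\Delta$ along which every $p_l$ is nondecreasing and $\sum_{l\ge1}p_l(\gamma(t))=(j-1)t$. These maps are uniformly Lipschitz, so $\Gamma$ is compact under uniform convergence. By Helly's theorem on Stieltjes integrals, $\gamma\mapsto\Pi^\gamma(f)$ is continuous.

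\begin{theorem}
\label{thm_class}
A power index $F$ for $(j,k)$ simple games satisfies (P), (E), (A), (NP), (T) and (NPO) if and only if
\begin{equation}
\label{eq_mixture}
F(v)=\sum_{h=1}^{k-1}\lambda_h\int_\Gamma\Pi^\gamma(v_h)\,d\rho_h(\gamma)
\end{equation}
for numbers $\lambda_h\ge0$ with sum $1$ and Borel probability measures $\rho_h$ on $\Gamma$. It also satisfies (C) if and only if it is the index of a value $\int\Pi^\gamma d\rho$ with a single probability measure $\rho$.
\end{theorem}
\begin{proof}
\emph{Necessity of the axioms} follows from the properties of path values in Section~\ref{sec_paths}.

\emph{Sufficiency.} Take $G^h$ and $\lambda_h$ from Lemma~\ref{lem_linear}.

\smallskip
\emph{Step 1: flows.} For $n\ge2$, $l\ge1$ and $z\in J^{n-1}$, let $q_h(l,z)$ be $G_i^h$ applied to the indicator function of $\{x_i\ge l,\ x_{-i}=z\}$. By (A) it does not depend on $i$. From (NP) and (NPO) we get
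\begin{align}
G_i^h(f)&=\sum_{l,z}q_h(l,z)\big[f(l,z)-f(l-1,z)\big],\label{eq_edges}\\
q_h(l,z)&=\sum_{a\in J}q_h(l,(z,a)).\label{eq_marginal}
\end{align}
Give the edge from $(l-1,z)$ to $(l,z)$ in the grid $J^n$ the weight $q_h(l,z)$. The formula for $\sum_iG_i^h$, applied to indicators of single profiles, says that these weights form a flow of size $\lambda_h$ from $\bz$ to $\bt$. In particular $q_h(1,\bz)=q_h(\top,\bt)=\lambda_h/n$.

\smallskip
\emph{Step 2: the weights are nonnegative.} If $z$ is not a corner, consider the game that equals $w^{z,h}(x_{-i})$ for $x_i\ge l$ and $w^{z,h-1}(x_{-i})$ for $x_i<l$. The power of $i$ is $q_h(l,z)$, which is thus nonnegative.

For $z=\bz$, let $v=k-1$ whenever $x_{-i}\ne\bz$. Let $v(a,\bz)$ be $0$ for $a=0$, $h-1$ for $0<a<l$, and $h$ for $a\ge l$. Then
\[
0\le F_i(v)=q_h(l,\bz)+\frac1n\sum_{h'<h}\lambda_{h'}.
\]
By \eqref{eq_marginal} and the previous case, $q_h(l,\bz)$ is nonincreasing in $n$. Letting $n\to\infty$ shows that it is nonnegative for every $n$.

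For $z=\bt$, let $v=0$ whenever $x_{-i}\ne\bt$. Let $v(a,\bt)$ be $h-1$ for $a<l$, $h$ for $l\le a<\top$, and $k-1$ for $a=\top$. Then $F_i(v)=q_h(l,\bt)+\frac1n\sum_{h'>h}\lambda_{h'}$, and the same argument applies.

Hence $\lambda_h\ge0$. Since the grid is acyclic, $\lambda_h=0$ implies $G^h=0$.

\smallskip
\emph{Step 3: paths.} Fix $h$ with $\lambda_h>0$, and let there be $M\ge2$ players. Start at $\bz\in J^M$ and repeatedly choose an outgoing edge with probability proportional to its weight. By induction on $\sum_rx_r$, this walk uses each edge with probability equal to its weight divided by $\lambda_h$. It reaches $\bt$ after $M(j-1)$ steps. Interpolating the empirical distributions of the votes linearly gives a random element of $\Gamma$. Let $\rho_{h,M}$ be its law.

Let $f\colon J^n\to\{0,1\}$ be monotone, with $2\le n\le M$. Choose an injection $\sigma\colon N\to\{1,\dots,M\}$ uniformly and independently of the walk. By (A), (NPO) and \eqref{eq_edges}, $G_i^h(f)/\lambda_h$ is the expected total increase of $f(x_{\sigma(1)},\dots,x_{\sigma(n)})$ over the steps made by $\sigma(i)$.

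Fix the walk and a step in which some player $r$ moves from $l-1$ to $l$. This step contributes $\frac1M\mathbb E[f(l,Z)-f(l-1,Z)]$, where $Z$ lists the votes of $n-1$ players other than $r$, sampled without replacement. By \eqref{eq_form}, the corresponding segment of $\gamma$ contributes to $\Pi_i^\gamma(f)$ a time average of the same expression. There the $n-1$ players are sampled with replacement from all $M$ players, and the vote of $r$ is randomized between $l-1$ and $l$.

We compare the two samples as in \cite{df}. The second has the law of the first, conditional on its members being distinct and different from $r$. This condition fails with probability at most $\binom n2/M$, and $f(l,Z)-f(l-1,Z)\in\{0,1\}$. Summing over all steps gives
\[
\Big|\frac{G_i^h(f)}{\lambda_h}-\int\Pi_i^\gamma(f)\,d\rho_{h,M}\Big|\le\frac{j-1}M\binom n2.
\]
As $\Gamma$ is compact, a subsequence of $(\rho_{h,M})_M$ converges weakly to some $\rho_h$. This proves \eqref{eq_mixture} for $n\ge2$, and for $n=1$ both sides equal $1$. Under (C) all $G^h$ coincide, so one measure serves for all $h$.
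\end{proof}

None of the paths can be omitted. Indeed, for $F=\int\Pi^\gamma d\rho$ and a polynomial $R$ we have
\[
\tau\Big(R\sum_ldp_l\Big)=(j-1)\iint R(\gamma(t))\,dt\,d\rho.
\]
So $F$ determines the law of $\gamma(t)$ under $dt\,d\rho$. If $F=\Pi^{\gamma_0}$, this law lives on the image of $\gamma_0$. Since $\gamma(t)$ determines $t$, the measure $\rho$ must be the point mass at $\gamma_0$.

The proof of Lemma~\ref{lem_veto} used a specially designed rule. The classification shows that familiar rules suffice for positive indices. The \emph{quota rule} $g_{m,r}$ selects the highest level that at least $r$ of the $m$ members reach. For $0<c<\top$, the \emph{status quo rule} selects the median of two votes and $c$.

\begin{theorem}
\label{thm_quota}
Let the power index $F$ satisfy all properties of Definition~\ref{def_axioms}. It is consistent with all quota rules if and only if it is a convex combination of the indices of the $2^{j-2}$ polygons $[\delta_{a_0},\dots,\delta_{a_s}]$ with $0=a_0<\dots<a_s=\top$. It is consistent with all quota rules and all status quo rules if and only if it is the serial index.
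\end{theorem}
\begin{proof}
A quota rule selects one of the votes cast, so Lemma~\ref{lem_chain}(c) applies to these polygons. The serial index is consistent with all monotone rules.

Conversely, let $F$ be the index of $\int\Pi^\gamma d\rho$. Since simple games and constants span $\R^{J^n}$, this value inherits consistency from $F$. The polynomial $\phi(\mu)=\sum_{a<b<c}\mu_a\mu_b\mu_c$ takes values in $[0,1]$ on $\Delta$ and vanishes exactly on the edges of $\Delta$. The map $\widehat g_{m,r}$ replaces each $p_l$ by $\beta_{m,r}(p_l)$, where
\[
\beta_{m,r}(p)=\Pr[\Bin(m,p)\ge r],\qquad\beta_{m,r}'(p)=m\Pr[\Bin(m-1,p)=r-1].
\]
Apply Lemma~\ref{lem_chain}(b) to $\phi\,dp_l$ and average over $r=1,\dots,m$. This gives $\tau(\phi\,dp_l)=\tau(\phi_m\,dp_l)$, where
\[
\phi_m(\mu)=\sum_{r=1}^m\Pr[\Bin(m-1,p_l)=r-1]\,\phi(\widehat g_{m,r}(\mu)).
\]
Fix $\mu\in\Delta$ and let $m\to\infty$. Under these weights $r/m\to p_l$ in probability. So $\beta_{m,r}(p_{l'})$ tends in probability to $1$ if $p_{l'}>p_l$ and to $0$ if $p_{l'}<p_l$, while the remaining coordinates share one value. Thus $\widehat g_{m,r}(\mu)$ approaches the edges of $\Delta$, and $\phi_m(\mu)\to0$. By dominated convergence $\tau(\phi\,dp_l)=0$.

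Summing over $l$ shows that $\rho$-almost every path stays on the edges. Its mean increases strictly, so it is one of the listed polygons.

Now suppose that a polygon of positive probability contains $[\delta_a,\delta_b]$ with $a<c<b$. The status quo rule $g$ for $c$ maps monotone curves to monotone curves, and it maps this segment to $(1-t)^2\delta_a+2t(1-t)\delta_c+t^2\delta_b$. For $\omega=\phi\sum_ldp_l$ we get $\tau(\widehat g^{\,*}\omega)>0=\tau(\omega)$. So consistency with the status quo rules leaves only the serial polygon.
\end{proof}

\section{Interval simple games}
\label{sec_interval}

An \emph{interval simple game} is a monotone map $v\colon[0,1]^n\to[0,1]$ with $v(\bz)=0$ and $v(\bo)=1$. Power indices, their axioms and monotone rules are defined as before. Values are now defined on the bounded Borel functions. A value is \emph{bounded} if $|F_i(f)|\le L\|f\|_\infty$ with a constant $L$ independent of $n$, where $\|\cdot\|_\infty$ is the supremum norm.

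Let $U$ be Lebesgue measure. The roll-call value $\Psi(f)$ is the Shapley value of
\[
S\mapsto\int\big[f(\bo_S,x_{-S})-f(\bz_S,x_{-S})\big]\,dx,
\]
see \cite[Theorem 6.1]{kmt20}. It is bounded, with $L=4$. District rules are Markov kernels that respect unanimity. We call a rule \emph{neutral} if it commutes with all Borel bijections of $[0,1]$ that preserve $U$. In contrast to the finite case, the measure $U$ thus enters through the definition.

\begin{theorem}
\label{thm_psi}
A bounded value $F$ on $[0,1]$ is consistent with all neutral district rules if and only if $F=\Psi$. Consistency with the consensus rules $g_m$ already forces $F=\Psi$.
\end{theorem}
\begin{proof}
\emph{Necessity of the axiom.} Let $g$ be neutral, $a\in\{0,1\}$ and $\mu_t=(1-t)\delta_a+tU$. The law $\widehat g(\mu_t)$ of a district's decision is invariant under all measure-preserving Borel bijections that fix $a$. Exchanging two points shows that it has no atom other than $a$. Exchanging open intervals of equal length shows that its non-atomic part is a multiple of $U$. Hence $\widehat g(\mu_t)=\mu_{s(t)}$ for a polynomial $s$. Unanimity gives $s(0)=0$, and $s(1)=1$ because $\widehat g(U)$ has no atoms at all.

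Let $R(t_1,\dots,t_n)$ be the integral of $f$ against $\mu_{t_1}\otimes\dots\otimes\mu_{t_n}$. By Owen's formula, $\Psi_i(f)$ is the difference of the numbers $\int_0^1\partial_iR(t,\dots,t)\,dt$ for $a=0$ and $a=1$. In $f\circ g$, the corresponding total for district $i$ is $\int_0^1\partial_iR(s(t),\dots,s(t))\,s'(t)\,dt$, which is the same number.

\emph{Sufficiency.} Let $E_i$ denote integration of $x_i$ against $U$. We use Hoeffding's decomposition \cite{hoeffding}
\[
f=\sum_{S\subseteq N}f_S,\qquad f_S=\prod_{i\in S}(1-E_i)\prod_{i\notin S}E_i\,f.
\]
The players outside $S$ are null in $f_S$. By efficiency, $F$ is determined once we know that $F_i(f_S)=F_{i'}(f_S)$ for distinct $i,i'\in S$.

Since $E_if_S=E_{i'}f_S=0$, the function $f_S\circ g_m$ vanishes unless both $D_i$ and $D_{i'}$ are unanimous. Write it as $A+B$, where $A$ is supported on the profiles at which the two districts agree with each other and $B$ on those at which they disagree. The function $A$ is invariant under exchanging the two districts, so they receive equal totals in $A$.

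Fix $r\in D_i\cup D_{i'}$. On the support of $B$, exactly $m$ of the other $2m-1$ members of these districts vote differently from $r$, namely those of the opposite district. Permuting these $2m-1$ players yields $\binom{2m-1}m$ copies of $B$ with pairwise disjoint supports. By (A), player $r$ receives $F_r(B)$ in each copy. The sum of the copies has norm at most $\|f_S\|_\infty$, so $\binom{2m-1}m|F_r(B)|\le L\|f_S\|_\infty$. Consistency now gives
\[
|F_i(f_S)-F_{i'}(f_S)|\le2mL\,\|f_S\|_\infty\Big/\binom{2m-1}m,
\]
and the right side tends to zero.
\end{proof}

By dominated convergence, $\Psi$ commutes with pointwise limits of sequences of games. The serial index has no counterpart with this property.

\begin{theorem}
No power index for interval simple games satisfies (E), (A) and (NP), is consistent with all monotone district rules, and commutes with pointwise limits of sequences of games.
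\end{theorem}
\begin{proof}
Lemma~\ref{lem_veto} and its proof hold unchanged for votes in $[0,1]$. So player $1$ has power zero in $u^{(t,1/2)}$ for all $t<\frac12$. As $t$ increases to $\frac12$, these games converge pointwise to $u^{(1/2,1/2)}$, where (E) and (A) give this player power $\frac12$.
\end{proof}

It remains to pass to the limit in Theorem~\ref{thm_class}. Let $\Gamma_\infty$ be the set of stochastically increasing maps $\gamma$ from $[0,1]$ to the probability measures on $[0,1]$ such that $\gamma(t)$ has mean $t$. The $1$-Wasserstein distance between $\gamma(s)$ and $\gamma(t)$ is $|s-t|$, so $\Gamma_\infty$ is compact under uniform convergence. With $m_a(t)$ the $a$-th moment of $\gamma(t)$, define $\Pi^\gamma$ on polynomials by linearity and
\[
\Pi_i^\gamma\Big(\prod_rx_r^{a_r}\Big)=\int_0^1\prod_{r\ne i}m_{a_r}(t)\,dm_{a_i}(t).
\]
This is continuous in $\gamma$. For $\gamma(t)=\delta_t$ it is the diagonal formula of Aumann and Shapley \cite{as}.

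Identify $J=\{0,\dots,d\}$ with the grid $\{0,\frac1d,\dots,1\}$. For paths supported on this grid the two definitions of $\Pi^\gamma$ agree, and \eqref{eq_form} gives
\begin{equation}
\label{eq_bound}
|\Pi_i^\gamma(f)|\le\|\partial_if\|_\infty.
\end{equation}
Replacing each vote $x$ by $\Bin(d,x)/d$ turns any $\gamma\in\Gamma_\infty$ into a grid path $\gamma^d$ at distance at most $1/(2\sqrt d)$. So \eqref{eq_bound} holds for all $\gamma$. As polynomials are dense in $C^1([0,1]^n)$, the definition of $\Pi^\gamma(f)$ extends to this space and remains continuous in $\gamma$.

\begin{theorem}
\label{thm_interval_class}
Let $F$ be a power index for interval simple games with all properties of Definition~\ref{def_axioms}. There is a probability measure $\rho$ on $\Gamma_\infty$ such that $F(v)=\int\Pi^\gamma(v)\,d\rho$ for all continuously differentiable games $v$. Conversely, every $\rho$ arises in this way from such an index.
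\end{theorem}
\begin{proof}
By (C), $F$ extends to a linear map on the differences of monotone functions that vanishes on constants. This space contains $C^1([0,1]^n)$. For $f\in C^1$, $c=\|\partial_if\|_\infty$ and large $C$, both functions $cx_i\pm f+C\sum_{r\ne i}x_r$ are monotone. So (P), (E) and (NP) give $|F_i(f)|\le\|\partial_if\|_\infty$, and it suffices to treat polynomials.

For a function $u$ on the grid, let $B_du(x)$ be the expectation of $u$ at independent coordinates $\Bin(d,x_r)/d$. The Bernstein operator $B_d$ is linear, commutes with relabelings and with adding null players, and preserves monotonicity and the values at the corners. Hence $u\mapsto F(B_du)$ is an index for $(d+1,2)$ simple games to which Theorem~\ref{thm_class} applies. By linearity, there is a probability measure $\rho_d$ on the grid paths with $F(B_df)=\int\Pi^\gamma(f)\,d\rho_d$ for all polynomials $f$. The $B_df$ converge to $f$ inside a finite-dimensional space of polynomials, so $F(B_df)\to F(f)$. Any weak limit point $\rho$ of the $\rho_d$ has the required property.

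Conversely, given $\rho$, put $F^{(d)}(v)=\int\Pi^{\gamma^d}(v)\,d\rho(\gamma)$. This uses only the values of $v$ on the grid. It is an index for all interval simple games, has all properties of Definition~\ref{def_axioms}, and takes values in $[0,1]^n$. Its limit along a free ultrafilter on the positive integers retains these properties. On continuously differentiable games the limit is $\int\Pi^\gamma(v)\,d\rho$.
\end{proof}

\begin{example}
The family in \cite[Proposition 5]{kmt19} consists of the roll calls with an arbitrary symmetric density of votes. In the game $v(x)=x_1x_2^2$ they give player $1$ the power $\frac12(1-\mathbb EX+\mathbb EX^2)\ge\frac38$, where $X$ is a single vote. The polygon $[\delta_0,\delta_{1/3},\delta_{2/3},\delta_1]$ gives $\frac{19}{54}<\frac38$. So this family does not exhaust even the convex indices. Theorem~\ref{thm_interval_class} describes, on continuously differentiable games, all positive convex indices that satisfy Dubey's axioms and (NPO).
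\end{example}

\begin{thebibliography}{99}
\small
\bibitem{as} R.~J. Aumann and L.~S. Shapley. \emph{Values of Non-Atomic Games}. Princeton University Press, 1974.
\bibitem{bf} G.~Bernardi and J.~Freixas. An axiomatization for two power indices for $(3,2)$-simple games. \emph{Int. Game Theory Rev.} 21, 2019.
\bibitem{dh} J.~Derks and H.~Haller. Null players out? Linear values for games with variable supports. \emph{Int. Game Theory Rev.} 1, 1999.
\bibitem{df} P.~Diaconis and D.~Freedman. Finite exchangeable sequences. \emph{Ann. Probab.} 8, 1980.
\bibitem{dubey} P.~Dubey. On the uniqueness of the Shapley value. \emph{Int. J. Game Theory} 4, 1975.
\bibitem{fm} D.~S. Felsenthal and M.~Machover. Ternary voting games. \emph{Int. J. Game Theory} 26, 1997.
\bibitem{freixas05} J.~Freixas. The Shapley-Shubik power index for games with several levels of approval in the input and output. \emph{Decision Support Systems} 39, 2005.
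\bibitem{freixas19} J.~Freixas. A value for $j$-cooperative games: some theoretical aspects and applications. In \emph{Handbook of the Shapley Value}. CRC Press, 2019.
\bibitem{fz} J.~Freixas and W.~S. Zwicker. Weighted voting, abstention, and multiple levels of approval. \emph{Soc. Choice Welf.} 21, 2003.
\bibitem{fried} M.~Fried. What multichoice values cannot see: the information content of anonymous values for games with graded participation. arXiv:2608.01527, 2026.
\bibitem{friedman} E.~J. Friedman. Paths and consistency in additive cost sharing. \emph{Int. J. Game Theory} 32, 2004.
\bibitem{haimanko} O.~Haimanko. Value theory without symmetry. \emph{Int. J. Game Theory} 29, 2000.
\bibitem{hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 1948.
\bibitem{hr} C.-R. Hsiao and T.~E.~S. Raghavan. Shapley value for multichoice cooperative games, I. \emph{Games Econ. Behav.} 5, 1993.
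\bibitem{kurz14} S.~Kurz. Measuring voting power in convex policy spaces. \emph{Economies} 2, 2014.
\bibitem{kmt19} S.~Kurz, I.~Moyouwou and H.~Touyem. An axiomatization of the Shapley-Shubik index for interval decisions. arXiv:1907.01323, 2019.
\bibitem{kmt20} S.~Kurz, I.~Moyouwou and H.~Touyem. Axiomatizations for the Shapley-Shubik power index for games with several levels of approval in the input and output. arXiv:2001.10197, 2020.
\bibitem{mt} L.~J. Mirman and Y.~Tauman. Demand compatible equitable cost sharing prices. \emph{Math. Oper. Res.} 7, 1982.
\bibitem{moulin} H.~Moulin. On additive methods to share joint costs. \emph{Japanese Economic Review} 46, 1995.
\bibitem{mv} H.~Moulin and R.~Vohra. Characterization of additive cost sharing methods. \emph{Economics Letters} 80, 2003.
\bibitem{owen72} G.~Owen. Multilinear extensions of games. \emph{Management Science} 18, 1972.
\bibitem{owen77} G.~Owen. Values of games with a priori unions. In \emph{Mathematical Economics and Game Theory}. Springer, 1977.
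\bibitem{shapley} L.~S. Shapley. A value for $n$-person games. In \emph{Contributions to the Theory of Games II}. Princeton University Press, 1953.
\bibitem{ss} L.~S. Shapley and M.~Shubik. A method for evaluating the distribution of power in a committee system. \emph{Amer. Polit. Sci. Rev.} 48, 1954.
\bibitem{wang} Y.~Wang. The additivity and dummy axioms in the discrete cost sharing model. \emph{Economics Letters} 64, 1999.
\bibitem{weber} R.~J. Weber. Probabilistic values for games. In \emph{The Shapley Value}. Cambridge University Press, 1988.
\end{thebibliography}

\end{document}
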